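\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\opt{\mathsf{OPT}}
\def\cA{\mathcal{A}}
\def\ra{\rho_{\mathrm{aware}}}
\def\rb{\rho_{\mathrm{blind}}}

\begin{document}
\title{Limits of Deterministic Batch Scheduling for Multi-Phase Parallelizable Jobs, With and Without Phase Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs of unknown sizes, all available at time $0$, are to be scheduled on identical servers to minimize the total flow time. Each job alternates between elastic phases, in which $k$ servers give speed $k^{1/\alpha}$ with $\alpha>1$, and in-elastic phases, in which this speed is capped at $1$. Vaze gave a deterministic algorithm that sees only the type of each job's current phase and is $50/3$-competitive for $\alpha=2$. We show how far this guarantee can be improved. Let $\gamma=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. Every deterministic algorithm with this information has competitive ratio at least $1+\gamma$, and for $\alpha\ge 3/2$ dynamic equipartition has ratio at most $1+\gamma+\gamma^2/(\alpha+1)$. For deterministic algorithms that do not see the phases, we find the optimal ratio exactly for every $\alpha>1$. For $\alpha\ge2$ it is strictly larger than the optimal ratio with phase information. When $\alpha=2$, the optimal deterministic ratio is between $1.25$ and $1.268$ with phase information, and equals $1.309\ldots$ without it.
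\end{abstract}

\section{Introduction}
A job in a data center typically passes through some stages that can be spread over many servers and others that cannot. In the two-phase model \cite{berg22,vaze}, these are called \emph{elastic} and \emph{in-elastic} phases. We use the version of Vaze \cite{vaze}, in which $k$ servers process an elastic phase at speed $k^{1/\alpha}$, $\alpha>1$, and an in-elastic phase cannot use more than one server. The range $2\le\alpha\le3$ is singled out there as the practically relevant one.

The algorithms of \cite{vaze} use no job sizes, but they do use the type of the phase that each job is in. We call such algorithms \emph{phase-aware}, and those that do without this information \emph{phase-blind}. For jobs that are all available at time $0$, \cite{vaze} proposes the phase-aware algorithm \textsc{PA-EQUI}, on the grounds that blind equal sharing wastes servers on in-elastic jobs. Its total flow time is shown to be within a constant factor of that of the optimal offline schedule $\opt$. The factor is $50/3$ for $\alpha=2$, and it exceeds $4$ for every $\alpha$.

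This raises two questions. How small a competitive ratio can a phase-aware algorithm have? And does seeing the phases help at all in the worst case? We study both for deterministic algorithms, with all jobs available at time $0$.

\subsection{Prior Work}
\subsubsection{Single Phase}
For a batch of fully parallelizable jobs ($\alpha=1$) of unknown sizes, the optimal competitive ratio is $2$. It is attained by equal sharing, called \textsc{EQUI} \cite{mpt}. For purely elastic jobs with $\alpha>1$, the offline optimum is the heSRPT schedule \cite{hesrpt}, and \textsc{EQUI} is $\frac{2\alpha-1}{\alpha-1}$-competitive \cite{vazenair}. The classical hard input, a large batch of equal jobs, is weak here: for $\alpha=2$ it separates \textsc{EQUI} from heSRPT by a factor of only about $1.06$.

\subsubsection{Multiple Phases}
Edmonds, Chinn, Brecht and Deng \cite{ecbd} proved that \textsc{EQUI} is $(2+\sqrt3)$-competitive on a batch of jobs whose phases have arbitrary non-decreasing sub-linear speed-up functions. This covers the two-phase model and is already better than $50/3$. They also gave a lower bound of $e$ in the phase-blind setting. It needs fully parallelizable phases, so it does not apply when $\alpha>1$.

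Phase-aware scheduling has been studied for jobs whose speed is linear up to a changing but visible degree of parallelism. There, dynamic equipartition (\textsc{DEQ}) \cite{mvz} was shown to be $4$-competitive on a batch \cite{dgbl}, and later $3$-competitive \cite{hsh}. For exponentially distributed phase sizes, an optimal phase-aware policy is given in \cite{berg22}. For the model of \cite{vaze}, we know of no published batch guarantee below $2$ and no lower bound that makes use of the in-elastic phases.

\subsection{Our contributions}
All results are for deterministic algorithms that do not know the sizes, with all jobs available at time $0$. Let
\begin{equation}\label{eq:gamma}
\gamma=\frac{(\alpha-1)^{\alpha-1}}{\alpha^{\alpha}}.
\end{equation}
Thus $\gamma=1/4$ for $\alpha=2$, and $\gamma\sim1/(e\alpha)$ for large $\alpha$.

We show that for every $\alpha>1$, no phase-aware algorithm is better than $(1+\gamma)$-competitive (Theorem~\ref{thm:aware}). The adversary makes all jobs change phase together, so that the algorithm has no use for what it sees. The offline schedule staggers the same jobs.

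For phase-blind algorithms we prove a lower bound $R(\alpha)$, given by an explicit series, for every $\alpha>1$ (Theorem~\ref{thm:blind}). Two phases per job suffice.

We then show that little or nothing is lost in these constructions (Theorem~\ref{thm:upper}). \textsc{EQUI} is $R(\alpha)$-competitive, so the phase-blind bound is exact. For $\alpha\ge3/2$, \textsc{DEQ} has ratio at most $1+\gamma+\gamma^2/(\alpha+1)$. For all $\alpha\ge2$, this determines the optimal phase-aware ratio within a factor $61/60$ and places it strictly below the phase-blind one (Corollary~\ref{cor}). For $\alpha=2$, the guarantee $50/3$ can therefore be lowered to $1.268$, and cannot be lowered below $1.25$.

Several of our tools are borrowed. Fixing the phases after watching the algorithm is standard \cite{ecbd,rs}, and we use the rounding argument of \cite{lst}. Bounding $\opt$ through prices on the servers is a form of dual fitting \cite{agk}. Adding up bounds over the epochs of the algorithm's run is in the spirit of \cite{jlm}.

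\section{System Model}\label{sec:model}
There are $N$ servers and $n$ jobs, all available at time $0$. A job is a finite sequence of phases, each with a positive size and a type, elastic or in-elastic. A schedule gives job $j$ a real number $k_j(t)\ge0$ of servers at time $t$, where $k_j$ is measurable and $\sum_jk_j(t)\le N$. Throughout, $\alpha>1$ and
\[
p=\frac1\alpha,\qquad q=\frac{\alpha}{\alpha-1},\qquad r=\alpha-1,\qquad\text{so that}\quad \alpha\gamma=q^{-r}.
\]
With $k$ servers, a job runs at speed $k^p$ in an elastic phase and at speed $\min\{k,1\}^p$ in an in-elastic phase. As in the algorithms and proofs of \cite{vaze}, these formulas also apply when $k<1$.\footnote{Our lower bounds also hold, with the same proofs, if the in-elastic speed is $\min\{k,1\}$. The upper bounds use the stated convention.} A job departs when its last phase is finished. The flow time $F$ is the sum of the departure times. Equivalently, $F=\int n(t)\,dt$, where $n(t)$ counts the outstanding jobs.

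\section{Metric}
A deterministic algorithm knows $N$, $n$ and $\alpha$, and its allocation at any time is a function of what it has observed until then. A phase-blind algorithm observes only departures. A phase-aware algorithm, called semi non-clairvoyant in \cite{vaze}, also observes the type of the current phase of every outstanding job. Neither observes sizes. (An algorithm that did could simply follow $\opt$, since there are no later arrivals.)

The competitive ratio of an algorithm $\cA$ is the supremum of $F_{\cA}/F_{\opt}$ over all $N$ and all inputs. Let $\ra(\alpha)$ and $\rb(\alpha)$ be the infima of this ratio over the deterministic algorithms of each kind.

We record two tools for later use. The weighted AM-GM inequality $X+Y\ge(qX)^{1-p}(\alpha Y)^p$ gives
\begin{equation}\label{eq:young}
\nu b+\ell\, b^{-r}\xi\ \ge\ \nu^{1-p}\left(\ell\xi/\gamma\right)^{p}\qquad(\nu,\xi\ge0,\ \ b,\ell>0).
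\end{equation}
The \emph{quantile function} of a measure $\sigma$ on $(0,\infty)$ that is finite on bounded sets is $u\mapsto\inf\{z:\sigma((0,z])\ge u\}$, for $u$ strictly between $0$ and the mass of $\sigma$. It is non-decreasing and maps Lebesgue measure to $\sigma$.

\section{Lower Bound for Phase-Aware Algorithms}
\begin{theorem}\label{thm:aware}
For every $\alpha>1$, $\ra(\alpha)\ge1+\gamma$. If jobs have at most $2K$ phases, every deterministic phase-aware algorithm still has competitive ratio at least $\frac{K}{K+1}(1+\gamma)$.
\end{theorem}

In both of our lower bounds, the algorithm finishes no job before time $1$. A template describes how an offline schedule can redo the same work faster.

{\bf Templates:} A \emph{template} cuts $(0,1]$ into consecutive \emph{windows} $w=1,\dots,W$ of lengths $\Delta_w>0$. It has finitely many \emph{groups} $g$, with masses $\pi_g>0$ that sum to $1$. Each pair $(g,w)$ has a label, elastic or in-elastic, and a bounded half-open interval $J_{gw}\subset[0,\infty)$, its \emph{slot}. Each elastic pair also has a \emph{rate} $\xi_{gw}>0$. We require the following.
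\begin{enumerate}
\item The slots of a group are disjoint and occur in the order of the windows.
\item $|J_{gw}|\ge\Delta_w$ for an in-elastic pair, and $|J_{gw}|\,\xi_{gw}^p\ge\Delta_w$ for an elastic pair.
\item For every $u$, the sum of $\pi_g\xi_{gw}$ over the elastic pairs with $u\in J_{gw}$ is at most $1$.
\end{enumerate}
The \emph{cost} of the template is $\sum_g\pi_gC_g$, where $C_g$ is the end of the last slot of group $g$. The template is \emph{synchronous} if the labels depend only on $w$.

\begin{lemma}\label{lem:template}
If there is a template of cost $c$, then $\rb(\alpha)\ge1/c$. If the template is synchronous, then $\ra(\alpha)\ge1/c$, even for jobs with at most $W$ phases.
\end{lemma}
Lemma~\ref{lem:template} is proved in Appendix~\ref{app:template}.

\begin{proof}[Proof of Theorem \ref{thm:aware}]
Take integers $0<a<B$ and put
\[
\phi=a/B,\qquad v=1-\phi+\phi^{1-p},\qquad P=1/(Kv).
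\]
Use $2K$ windows, alternately elastic of length $\phi^{1-p}P$ and in-elastic of length $(1-\phi)P$. Their total length is $KvP=1$.

There are $B$ groups $g=0,\dots,B-1$, each of mass $1/B$. Group $g$ starts at time $gP/B$ and runs its slots back to back. An elastic slot has length $\phi P$ and rate $1/\phi$, and an in-elastic slot has length $(1-\phi)P$. Requirements 1 and 2 are then satisfied.

A time $u$ lies in an elastic slot of group $g$ only if $\lfloor uB/P\rfloor-g$ is congruent modulo $B$ to one of $0,\dots,a-1$. This holds for $a$ groups, each contributing $1/(B\phi)=1/a$, so requirement 3 is satisfied too.

The template is synchronous and every group ends by time $(K+1)P$. Lemma~\ref{lem:template} gives the lower bound $Kv/(K+1)$. As $\phi\to(1-p)^\alpha$, we have $v\to1+p(1-p)^{\alpha-1}=1+\gamma$. This proves the second claim, and letting $K\to\infty$ proves the first.
\end{proof}

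{\it Discussion:} Knowing the phases lets an algorithm move servers from in-elastic jobs to elastic ones. In the input above there is essentially never a mixture of the two, so the servers are alternately congested and almost unused. The offline schedule pays a small initial delay and then keeps a fraction $\phi$ of the jobs elastic at all times. A deterministic algorithm cannot imitate this. Whenever it holds a job back, the adversary shortens that job's phase by the same amount of work.

\section{Lower Bound for Phase-Blind Algorithms}
Let $S_k=1+\alpha+\dots+\alpha^k$, with $S_0=1$, and define
\begin{equation}\label{eq:R}
L(x)=\gamma\sum_{k\ge1}\left(\frac1{S_{k-1}}-\frac1{S_k}\right)x^{S_k},\qquad
\frac1{R(\alpha)}=\max_{0\le x\le1}\big(x-L(x)\big).
\end{equation}

\begin{theorem}\label{thm:blind}
For every $\alpha>1$, $\rb(\alpha)\ge R(\alpha)$. This holds even if each job consists of at most one in-elastic phase followed by one elastic phase.
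\end{theorem}

\begin{remark}
As $\alpha\downarrow1$, the function $x-L(x)$ tends uniformly to $-(1-x)\ln(1-x)$, whose maximum is $1/e$. Theorem~\ref{thm:blind} thus continues the lower bound of \cite{ecbd} to limited parallelizability.
\end{remark}

Since $S_k-S_{k-1}=\alpha^k$ and $S_k-1=\alpha S_{k-1}=q(\alpha^k-1)$, we have for $0<x<1$
\begin{equation}\label{eq:Lder}
L'(x)=\gamma\sum_{k\ge1}\frac{\alpha^k}{S_{k-1}}\,x^{S_k-1},\qquad
x^qL''(x)=\gamma\sum_{k\ge1}\alpha^{k+1}x^{q\alpha^k-1}.
\end{equation}
As $\alpha^k/S_{k-1}\ge\alpha-1$, the derivative $L'$ increases from $0$ to $\infty$ on $(0,1)$. The maximum in \eqref{eq:R} is therefore attained at the unique $A\in(0,1)$ with $L'(A)=1$. The construction rests on a measure supplied by the next two lemmas, which are proved in Appendix~\ref{app:measure}.

\begin{lemma}\label{lem:convex}
Let $\Phi$ be continuous and convex on $[0,\infty)$, and zero on $[1,\infty)$. There is a measure $\tau$ on $[1,\infty)$ of mass $\Phi(0)$ such that
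\[
\int(1-\nu b)^+d\tau(b)=\Phi(\nu)\quad(\nu\ge0),\qquad
\int b^{-r}d\tau(b)=\alpha r\int_0^1\Phi(\nu)\,\nu^{r-1}d\nu .
\]
\end{lemma}

\begin{lemma}\label{lem:tau}
There is a measure $\tau^*$ on $[A^{-q},\infty)$ of mass $A$ such that $\gamma\int b^{-r}d\tau^*(b)=L(A)$ and
\begin{equation}\label{eq:identity}
\int\big(1-\max\{\mu,\mu^qb\}\big)^+d\tau^*(b)=(A-\mu)^+\qquad(0<\mu\le1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
We first describe a template with a continuum of groups, and then make it finite. Let $b(u)$, $0<u<A$, be the quantile function of $\tau^*$. Groups are indexed by $\mu\in(0,A)$ with density $L''(\mu)$, whose total mass is $L'(A)=1$. Put
\[
s_\mu=\tau^*\{b\le\mu^{1-q}\},\qquad C_\mu=\tau^*\{b<\mu^{-q}\}.
\]
Group $\mu$ is in-elastic until time $s_\mu$. It is then elastic until time $C_\mu$, with rate
\[
\xi_\mu(u)=\big(q\mu^{q-1}b(u)\big)^\alpha=q^\alpha\mu^q\,b(u)^\alpha .
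\]
Set $\xi_\mu(u)=0$ outside $(s_\mu,C_\mu)$.

{\it Work.} The integrand in \eqref{eq:identity} is locally Lipschitz in $\mu$, uniformly in $b$. We may therefore differentiate \eqref{eq:identity} at every $\mu<A$ for which $\tau^*$ has no atom at $\mu^{1-q}$ or $\mu^{-q}$. This excludes only countably many $\mu$, and gives
\begin{equation}\label{eq:work}
s_\mu+\int_{s_\mu}^{C_\mu}q\mu^{q-1}b(u)\,du=s_\mu+\int\xi_\mu(u)^p\,du=1 .
\end{equation}

{\it Capacity.} Fix $u$ and write $b(u)=\beta^{-q}$, so that $\beta\le A$. Apart from endpoints, the groups that are elastic at time $u$ are those with $\beta^\alpha<\mu<\beta$. By \eqref{eq:Lder},
\begin{equation}\label{eq:cap}
\int\xi_\mu(u)L''(\mu)\,d\mu
=q^\alpha\beta^{-q\alpha}\cdot\frac{\alpha\gamma}{q}\sum_{k\ge1}\left(\beta^{q\alpha^k}-\beta^{q\alpha^{k+1}}\right)=q^r\alpha\gamma=1 .
\end{equation}

{\it Cost.} Let $I_\mu=\int_{s_\mu}^{C_\mu}\mu^qb(u)\,du$. Equation \eqref{eq:identity} says that $C_\mu-\mu s_\mu-I_\mu=A-\mu$, and \eqref{eq:work} says that $\mu s_\mu+qI_\mu=\mu$. Adding these and using $q-1=\gamma q^\alpha$, we get
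\[
A=C_\mu+(q-1)I_\mu=C_\mu+\gamma\int b(u)^{-r}\xi_\mu(u)\,du .
\]
Integrate over $\mu$. By \eqref{eq:cap} and Lemma~\ref{lem:tau},
\[
\int C_\mu L''(\mu)\,d\mu=A-L(A)=1/R(\alpha).
\]

{\it A finite template.} Cut $[0,A]$ into cells of equal length $\varepsilon$. Merge all indices $\mu$ that agree on the cell containing $s_\mu$ and on the cell containing $C_\mu$. This leaves finitely many groups, and we discard those of mass zero. For a group $g$, let $\bar s_g$ and $\bar C_g$ be the right ends of its two cells. On each cell, let $\xi_g$ be the average of $\xi_\mu(u)$ over that cell and over the group.

The step function $\xi_g$ vanishes outside $[\bar s_g-\varepsilon,\bar C_g]$. By \eqref{eq:cap}, $\sum_g\pi_g\xi_g\le1$. By \eqref{eq:work} and Jensen's inequality, $\bar s_g+\int\xi_g^p\ge1$.

Give group $g$ the in-elastic slot $[0,\bar s_g)$. Its elastic slots are the cells on which $\xi_g>0$, each delayed by $\varepsilon$ and with the corresponding value of $\xi_g$ as its rate. Under requirement 2, these slots can serve consecutive windows of total length at least $1$. We truncate the windows at $1$ and drop any unused slots.

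Different groups may now cut $(0,1]$ differently. We pass to the common refinement and split each slot in the same proportions as its window. The result is a template of cost at most $1/R(\alpha)+2\varepsilon$. Apply Lemma~\ref{lem:template} and let $\varepsilon\to0$. In each group the in-elastic labels precede the elastic ones, so the jobs built in Appendix~\ref{app:template} have the stated form.
\end{proof}

\section{Algorithms \textsc{EQUI} and \textsc{DEQ}}
{\bf Scheduling and speed selection:} \textsc{EQUI} gives $N/n(t)$ servers to every outstanding job, and is phase-blind. \textsc{DEQ} does the same if $n(t)\ge N$. Otherwise it gives one server to each in-elastic job and divides the rest equally among the elastic jobs. This is \textsc{PA-EQUI} of \cite{vaze} with its threshold $\delta$ set to $0$, a value at which the bound of \cite{vaze} is infinite.

Let $\hat\gamma$ be the unique positive solution of
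\begin{equation}\label{eq:hat}
\frac{\hat\gamma}{1+\hat\gamma}\left(1+\frac{\hat\gamma}{\alpha+1}\right)^{\alpha}=\gamma .
\end{equation}

\begin{theorem}\label{thm:upper}
Let all jobs be available at time $0$.
\begin{enumerate}
\item[(i)] For every $\alpha>1$, both \textsc{EQUI} and \textsc{DEQ} are $R(\alpha)$-competitive.
\item[(ii)] For every $\alpha\ge3/2$, \textsc{DEQ} is $(1+\hat\gamma)$-competitive.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For every $\alpha>1$, $\rb(\alpha)=R(\alpha)$. For $\alpha\ge3/2$,
\[
1+\gamma\ \le\ \ra(\alpha)\ \le\ 1+\hat\gamma\ \le\ 1+\gamma+\frac{\gamma^2}{\alpha+1}.
\]
For $\alpha\ge2$, the right side is at most $\frac{61}{60}(1+\gamma)$ and is strictly less than $\rb(\alpha)$. As $\alpha\to\infty$, $\rb(\alpha)-\ra(\alpha)\sim(e\alpha)^{-2}$.
\end{corollary}
The estimates needed for Corollary~\ref{cor} are in Appendix~\ref{app:cor}.

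\begin{remark}
A positive threshold can cost more than phase information gains. When $n(t)<N$, \textsc{PA-EQUI} ignores the in-elastic jobs as long as they number fewer than $\delta n(t)$. Take $\lceil\delta n\rceil-1$ in-elastic jobs of negligible size, and let the other jobs be identical and elastic. The small jobs wait for all the others, so the ratio approaches at least $1/(1-\delta)$ as $n$ grows. For the choice $\alpha=2$, $\delta=1/4$ of \cite{vaze}, this is $4/3>R(2)$.
\end{remark}

{\bf Prices:} Cut the run of \textsc{EQUI} or \textsc{DEQ} at all departures and phase changes into \emph{epochs} $i=1,2,\dots$. Epoch $i$ has length $D_i>0$ and $n_i$ outstanding jobs, each of which stays in one phase and runs at a constant positive speed. The algorithm's flow time is $\sum_in_iD_i$. For a job $j$ outstanding in epoch $i$, let $v_{ij}(\xi)$ be its speed in that phase with $\xi N/n_i$ servers, divided by its speed under the algorithm.

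For constants $\kappa,\ell>0$ to be chosen, define
\begin{gather*}
H(\mu,b)=\max\{\mu,\mu^\kappa b\},\qquad
G(\mu,\xi)=\inf_{b>0}\big[H(\mu,b)+\ell\, b^{-r}\xi\big],\\
V_{ij}(\mu)=\inf_{\xi>0}\frac{G(\mu,\xi)}{v_{ij}(\xi)} .
\end{gather*}
The following lemma lets us treat each epoch by itself. Its proof is in Appendix~\ref{app:price}.

\begin{lemma}\label{lem:price}
For each epoch $i$, let $\tau_i$ be a finite measure on $[1,\infty)$, and put
\[
c_i=\frac1{n_i}\sum_{j}\ \inf_{0<\mu\le1}\left[V_{ij}(\mu)+\int\big(1-H(\mu,b)\big)^+d\tau_i(b)\right]-\ell\int b^{-r}d\tau_i(b),
\]
where $j$ runs over the jobs outstanding in epoch $i$. Then $F_{\opt}\ge\sum_ic_in_iD_i$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
Take $\kappa=q$, $\ell=\gamma$, and $\tau_i=\tau^*$ for all $i$. Both algorithms run each job at least as fast as $N/n_i$ servers would, so $v_{ij}(\xi)\le\max\{1,\xi^p\}$. From $H\ge\mu$ and \eqref{eq:young}, we get $G(\mu,\xi)\ge\mu\max\{1,\xi^p\}$. Hence $V_{ij}(\mu)\ge\mu$, and Lemma~\ref{lem:tau} gives $c_i\ge A-L(A)=1/R(\alpha)$.
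\end{proof}

For part (ii), take $\kappa=1$ and $\ell=\hat\gamma/(1+\hat\gamma)$. By \eqref{eq:hat}, $\ell<\gamma$, and so $\alpha\ell<1$. Now
\begin{equation}\label{eq:G}
G(\mu,\xi)=\inf_{b\ge1}\big[\mu b+\ell b^{-r}\xi\big],\qquad
\frac{G(\mu,\xi)}{\xi^p}=\inf_{s\ge\xi^{-p}}\big[\mu s+\ell s^{-r}\big]\quad(\xi>0).
\end{equation}
Thus $G$ is concave, non-decreasing and continuous in each variable on $[0,\infty)$, and $G/\xi^p$ is non-increasing in $\xi$. Define
\[
\eta(\mu)=(\ell/\gamma)^p\mu^{1-p},\qquad h(y)=\min\left\{1,\left(\frac{y}{\alpha\ell}\right)^{1/r}\right\}\quad(0\le y\le1).
\]
By \eqref{eq:young}, $G(\mu,\xi)\ge\max\{\mu,\eta(\mu)\xi^p\}$. Direct integration gives
\[
\int_0^1h=1-\ell,\qquad \int_0^1h^{1-p}=1-\frac{\alpha\ell}{\alpha+1}=(1-\ell)\left(1+\frac{\hat\gamma}{\alpha+1}\right).
\]
The definition \eqref{eq:hat} is exactly what makes
\begin{equation}\label{eq:balance}
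\int_0^1h(y)\,dy=\int_0^1\eta(h(y))\,dy=1-\ell=\frac1{1+\hat\gamma}.
\end{equation}
These two integrals will account for epochs in which all jobs are in-elastic, or all are elastic. The next lemma, proved in Appendix~\ref{app:mixed}, handles the mixed epochs.

\begin{lemma}\label{lem:mixed}
Let $\alpha\ge3/2$, let $E\subset[0,1]$ have measure $\phi\in(0,1)$, and let $0\le x\le1$. Then
\[
\left(\frac{1-(1-\phi)x}{\phi}\right)^{p}\int_E\eta(h(y))\,dy+\int_{[0,1]\setminus E}G(h(y),x)\,dy\ \ge\ 1-\ell .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
Fix an epoch $i$. It suffices to choose $\tau_i$ so that $c_i\ge1-\ell$. Let $U$ be continuous, concave and non-decreasing on $[0,1]$, and let $\tau_i$ be the measure of Lemma~\ref{lem:convex} for $\Phi(\nu)=U(1)-U(\min\{\nu,1\})$. Since $H(\mu,b)=\mu b$ for $b\ge1$,
\[
\int(1-H(\mu,b))^+d\tau_i=U(1)-U(\mu),\qquad
\ell\int b^{-r}d\tau_i=U(1)-\int_0^1U(h(y))\,dy .
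\]
The second identity uses the substitution $y=\alpha\ell\nu^r$. Consequently, for any constants $\theta_j$,
\begin{equation}\label{eq:U}
V_{ij}\ge U+\theta_j\ \text{ for all }j\qquad\Longrightarrow\qquad c_i\ge\int_0^1U(h(y))\,dy+\frac1{n_i}\sum_j\theta_j .
\end{equation}

Case I: $n_i\ge N$, or all jobs are elastic. Every job has $v_{ij}(\xi)\le\xi^p$, so $V_{ij}\ge\eta$. Apply \eqref{eq:U} with $U=\eta$ and $\theta_j=0$, and use \eqref{eq:balance}.

Case II: $n_i<N$ and all jobs are in-elastic. Every job has $v_{ij}\le1$, so $V_{ij}(\mu)\ge\mu$. Apply \eqref{eq:U} with $U(\mu)=\mu$ and $\theta_j=0$, and use \eqref{eq:balance}.

Case III: $n_i<N$ and a fraction $\phi\in(0,1)$ of the jobs is elastic. Put $x=n_i/N$ and $x_e=(1-(1-\phi)x)/\phi$. An elastic job holds $x_eN/n_i$ servers, so $v_{ij}(\xi)=(\xi/x_e)^p$ and
\[
V_{ij}(\mu)\ge V_e(\mu):=x_e^p\,\eta(\mu).
\]
An in-elastic job has $v_{ij}(\xi)=\min\{1,\xi/x\}^p$. As $G$ is non-decreasing and $G/\xi^p$ is non-increasing in $\xi$,
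\[
V_{ij}(\mu)\ge V_\iota(\mu):=G(\mu,x).
\]
Let $\theta$ be a $\phi$-quantile of the function $y\mapsto V_e(h(y))-V_\iota(h(y))$ on $[0,1]$. There is then a set $E$ of measure $\phi$ such that this function is at most $\theta$ on $E$ and at least $\theta$ off $E$. Apply \eqref{eq:U} with $U=\min\{V_e-\theta,V_\iota\}$, taking $\theta_j=\theta$ for elastic jobs and $\theta_j=0$ for the others. This gives
\[
c_i\ge\int_0^1U(h(y))\,dy+\phi\theta=\int_EV_e(h(y))\,dy+\int_{[0,1]\setminus E}V_\iota(h(y))\,dy,
\]
which is at least $1-\ell$ by Lemma~\ref{lem:mixed}.
\end{proof}

\section{Numerical results}
Table~\ref{tab} evaluates \eqref{eq:gamma}, \eqref{eq:R} and \eqref{eq:hat}, rounded to three decimals. The series $L$ converges quickly because its exponents grow geometrically. For $\alpha=2$, it begins $x^3/6+x^7/21+2x^{15}/105$, and the maximum in \eqref{eq:R} is about $0.7637$, attained at $A\approx0.962$.

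\begin{table}[h]
\centering
\caption{Optimal deterministic competitive ratios with all jobs available at time $0$.}
\label{tab}
\begin{tabular}{c|cc|c}
$\alpha$ & phase-aware, at least $1+\gamma$ & phase-aware, at most $1+\hat\gamma$ & phase-blind, exactly $R(\alpha)$\\ \hline
$2$ & $1.250$ & $1.267$ & $1.309$\\
$3$ & $1.148$ & $1.153$ & $1.170$\\
$4$ & $1.105$ & $1.107$ & $1.117$
\end{tabular}
\end{table}

\section{Conclusions}
On a batch of two-phase jobs of unknown sizes, every deterministic algorithm loses a factor $1+\gamma$ in the worst case, even if it sees every phase change. For $\alpha\ge2$, \textsc{DEQ} comes within $1.7\%$ of this bound. Without phase information the optimal ratio is exactly $R(\alpha)$, and for $\alpha\ge2$ this is strictly worse. Phase information therefore helps, although for $\alpha=2$ it improves the optimal ratio by less than $5\%$.

We have not determined $\ra(\alpha)$ exactly. For $1<\alpha<3/2$ we show only that it lies between $1+\gamma$ and $R(\alpha)$. Both adversaries rely on predicting the algorithm, so the optimal randomized ratios are also left open.

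\appendices
\section{Proof of Lemma \ref{lem:template}}\label{app:template}
Fix a template with $B$ groups and a deterministic algorithm. We use $n$ jobs and $N=n^2$ servers, and put $\varepsilon=n^{-2}$. Given an allocation on $(0,1]$, let $x_{jw}$ be the average number of servers that job $j$ holds in window $w$. Then $\sum_jx_{jw}\le N$.

{\bf Grouping the jobs.} All but at most $B(W+1)$ jobs can be placed in disjoint sets $\mathcal J_g$ such that
\begin{equation}\label{eq:groups}
|\mathcal J_g|\le\pi_gn,\qquad\sum_{j\in\mathcal J_g}x_{jw}\le\pi_gN\quad\text{for all }g,w.
\end{equation}
To see this, consider the polytope of all $z\ge0$ with $\sum_gz_{jg}=1$ for each $j$, $\sum_jz_{jg}\le\pi_gn$ for each $g$, and $\sum_jz_{jg}x_{jw}\le\pi_gN$ for each $g,w$. It contains $z_{jg}=\pi_g$. A vertex has at most $n+B(W+1)$ non-zero coordinates, so it splits at most $B(W+1)$ jobs between groups. We leave these jobs unassigned.

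The input will be made of \emph{bodies}, one for each job and window, and \emph{stubs} of size at most $\varepsilon$. Empty parts are dropped, and adjacent parts of the same type form one phase.

{\bf Input for a phase-blind algorithm.} Run the algorithm until time $1$, reporting no departure, and group the jobs according to the resulting allocation. For $j\in\mathcal J_g$, body $w$ has the type given by the label of $(g,w)$. Its size is the work that the allocation to $j$ in window $w$ does on a phase of that type. Unassigned jobs use the labels of an arbitrary group. Each job ends with an elastic stub of size $\varepsilon$.

On this input the algorithm processes exactly body $w$ of each job in window $w$. It sees no departure until after time $1$, so it does follow the assumed allocation.

{\bf Input for a phase-aware algorithm.} Here the template is synchronous, so each window has a type. Start every job in a phase of the type of window $1$, and run the algorithm until time $1$ under the following rule. If a job enters a window in a phase of the other type, that phase ends at the first moment at which the job has received $\varepsilon$ units of work in the window, if there is such a moment. A phase of the window's type then begins. No phase ends in any other way.

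Give each finished phase the size equal to the work it received. Give each phase still in progress at time $1$ the size equal to the work it received plus $\varepsilon$, and make it the job's last phase. All sizes are positive, and every reported phase change occurs at the first moment at which the corresponding size is reached. By induction over the finitely many phase changes, the algorithm repeats the same run on this fixed input.

Each job has at most $W$ phases. Its work in window $w$ consists of a possibly empty stub followed by a body of the window's type, and one more stub remains at time $1$. Now group the jobs according to this run.

{\bf The offline schedule.} In both cases the algorithm's flow time is at least $n$. An in-elastic body of window $w$ has size at most $\Delta_w$. By Jensen's inequality, an elastic body of job $j$ has size at most $\Delta_wx_{jw}^p$.

First ignore the stubs. Process body $w$ of job $j\in\mathcal J_g$ in slot $J_{gw}$, on one server if it is in-elastic and on $\xi_{gw}x_{jw}$ servers if it is elastic. By requirement 2, each body is finished within its slot. By requirement 3 and \eqref{eq:groups}, at most $N+n=(1+1/n)N$ servers are in use at any time. Dividing all allocations by $1+1/n$ reduces speeds by at most this factor, so stretching time by $1+1/n$ gives a feasible schedule.

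After the last slot, process the bodies of the unassigned jobs as the algorithm did. This takes at most one more unit of time.

Finally, whenever a job reaches a stub, pause the whole schedule and process the stub on one server. The stubs have total size at most $n(W+1)\varepsilon=(W+1)/n$, which bounds the resulting delay of each job. Hence
\[
F_{\opt}\le(n+1)c+B(W+1)\big(2\max_gC_g+1\big)+W+1=nc+O(1).
\]
Letting $n\to\infty$ proves the lemma.\hfill$\square$

\section{Proofs of Lemmas \ref{lem:convex} and \ref{lem:tau}}\label{app:measure}
\begin{proof}[Proof of Lemma \ref{lem:convex}]
The distributional second derivative $\Phi''$ on $(0,\infty)$ is a non-negative measure carried by $(0,1]$, and $\Phi(\nu)=\int(s-\nu)^+\Phi''(ds)$ for $\nu>0$. Let $\tau$ be the image of $s\,\Phi''(ds)$ under $s\mapsto1/s$. This gives the first identity for $\nu>0$. Monotone convergence extends it to $\nu=0$, which gives the mass. The second identity follows from Fubini's theorem and $\int_0^\infty(1-\nu b)^+\nu^{r-1}d\nu=b^{-r}/(\alpha r)$.
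\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tau}]
Put $\Phi(0)=A$ and, for $\nu>0$,
\[
\Phi(\nu)=\sum_{k\ge0}\left(A\nu^{1-p^k}-\nu^{1-p^{k+1}}\right)^+ .
\]
Term $k$ is positive exactly when $\nu^{p^k(1-p)}<A$. As $A<1$, the positive terms form a finite initial segment, which is empty when $\nu\ge A^q$. So $\Phi$ is the supremum of $0$ and the partial sums taken without positive parts,
\[
A-(1-A)\sum_{k=1}^{K}\nu^{1-p^k}-\nu^{1-p^{K+1}},\qquad K\ge0 .
\]
These functions are convex, hence so is $\Phi$. They also show that $A-\nu^{1-p}\le\Phi(\nu)\le A$, so $\Phi$ is continuous at $0$. Let $\tau^*$ be the measure of Lemma~\ref{lem:convex}. It has mass $A$, and it is carried by $[A^{-q},\infty)$ because $\Phi(A^q)=0$.

Write
\[
f(\mu)=\Phi(\mu^q)=\sum_{k\ge0}\mu^{1+p+\dots+p^{k-1}}\big(A-\mu^{p^k}\big)^+ ,
\]
where the exponent is $0$ for $k=0$. Then $f(\mu)=(A-\mu)^++\mu f(\mu^p)$. For $0<\mu\le1$, using $q-1=pq$,
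\[
\big(1-\max\{\mu,\mu^qb\}\big)^+=(1-\mu^qb)^+-\mu\,(1-\mu^{pq}b)^+ .
\]
The integral of the right side against $\tau^*$ is $f(\mu)-\mu f(\mu^p)$, which proves \eqref{eq:identity}.

Since $qr=\alpha$, Lemma~\ref{lem:convex} gives $\int b^{-r}d\tau^*=\alpha\int_0^1f(\mu)\,d(\mu^\alpha)$. With the substitution $z=\mu^{p^k}$, term $k$ of $f$ contributes
\[
\alpha^{k+2}\int_0^Az^{S_{k+1}-2}(A-z)\,dz=\frac{\alpha^{k+2}A^{S_{k+1}}}{S_{k+1}(S_{k+1}-1)}=\left(\frac1{S_k}-\frac1{S_{k+1}}\right)A^{S_{k+1}} .
\]
The sum over $k\ge0$ is $L(A)/\gamma$.
\end{proof}

\section{Proof of Lemma \ref{lem:price}}\label{app:price}
Fix any schedule that finishes all jobs, and let $x_j(u)$ be the fraction of the servers that it gives to job $j$ at time $u$. Put $a_i=n_i^{1/r}$. There are no arrivals, so $a_1\ge a_2\ge\cdots$.

{\bf The price.} Let $\sigma_i$ be the image of $D_i\tau_i$ under $b\mapsto b/a_i$. For a large number $Z$, let $\sigma_0$ be the measure $dz/z$ on $[Z,\infty)$. The measure $\sigma=\sum_{i\ge0}\sigma_i$ has infinite mass, is finite on bounded sets, and has support bounded away from $0$. Its quantile function $z(u)$ is thus positive and finite for every $u>0$. Set $\lambda(u)=\ell z(u)^{-r}$. Then
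\begin{equation}\label{eq:totalprice}
\int_0^\infty\lambda(u)\,du=\frac{\ell Z^{-r}}{r}+\sum_{i\ge1}n_iD_i\,\ell\int b^{-r}d\tau_i(b).
\end{equation}

{\bf Multipliers for one job.} Let job $j$ be outstanding in epochs $1,\dots,m$ of the algorithm. Call the work done on it in epoch $i$ its $i$th piece. Let $u_i$ be the time at which the fixed schedule finishes this piece, with $u_0=0$, and put $z_i=z(u_i)$ for $i\ge1$. By the definition of $v_{ij}$,
\begin{equation}\label{eq:piece}
D_i=\int_{u_{i-1}}^{u_i}v_{ij}\big(n_ix_j(u)\big)\,du .
\end{equation}
Write $H_i(z)=H(\mu_i,a_iz)=\max\{\mu_i,\mu_i^\kappa a_iz\}$. We choose $\mu_m,\dots,\mu_1>0$, in this order, so that
\[
H_m(z_m)=1,\qquad H_i(z_i)=H_{i+1}(z_i)\quad(i<m).
\]
This is possible because $H(\cdot,b)$ increases continuously from $0$ to $\infty$.

Fix $i<m$ and let $y=H_i(z_i)$. For $k\in\{i,i+1\}$ we have
\[
\mu_k=\min\Big\{y,\big(y/(a_kz_i)\big)^{1/\kappa}\Big\},\qquad \mu_k^\kappa a_k=\min\{y^\kappa a_k,\ y/z_i\}.
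\]
As $a_i\ge a_{i+1}$, it follows that $\mu_i\le\mu_{i+1}$ and $\mu_i^\kappa a_i\ge\mu_{i+1}^\kappa a_{i+1}$. In particular, every $\mu_i$ is at most $\mu_m\le1$. The functions $H_i$ and $H_{i+1}$ change order at $z_i$:
\begin{itemize}
\item For $z\le z_i$, we have $H_i(z)\le H_{i+1}(z)$. Indeed, $\mu_i\le\mu_{i+1}$, and $\mu_i^\kappa a_iz\le yz/z_i\le H_{i+1}(z)$ because $H_{i+1}(z)/z$ is non-increasing.
\item For $z\ge z_i$, we have $H_{i+1}(z)\le H_i(z)$. Indeed, $\mu_{i+1}\le y\le H_i(z)$, and $\mu_{i+1}^\kappa a_{i+1}z\le\mu_i^\kappa a_iz$.
\end{itemize}
Let $\underline H=\min_{i\le m}H_i$. Since $z(u)$ is non-decreasing, chaining these inequalities shows that $\underline H(z(u))=H_i(z(u))$ for $u_{i-1}<u\le u_i$. It also shows that $\underline H(z(u))=H_m(z(u))\ge1$ for $u\ge u_m$. For $u\le u_m$, we have $\underline H(z(u))\le H_m(z_m)=1$. Therefore
\begin{equation}\label{eq:envelope}
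u_m-\int_0^{u_m}\underline H(z(u))\,du=\int(1-\underline H)^+d\sigma\ \ge\ \sum_{i=1}^mD_i\int\big(1-H(\mu_i,b)\big)^+d\tau_i(b),
\end{equation}
where the last step uses $\underline H\le H_i$ in the integral against $\sigma_i$.

{\bf Summing up.} Taking $b=a_iz(u)$ in the definition of $G$ gives
\[
V_{ij}(\mu_i)\,v_{ij}\big(n_ix_j(u)\big)\le H_i(z(u))+\lambda(u)x_j(u).
\]
Integrate this over $(u_{i-1},u_i]$, use \eqref{eq:piece}, and sum over $i$. Combining the result with \eqref{eq:envelope},
\[
u_m+\int_0^\infty\lambda(u)x_j(u)\,du\ \ge\ \sum_{i=1}^mD_i\left[V_{ij}(\mu_i)+\int\big(1-H(\mu_i,b)\big)^+d\tau_i(b)\right].
\]
Here $u_m$ is the departure time of job $j$ in the fixed schedule. Sum over $j$, and use $\sum_jx_j(u)\le1$ and \eqref{eq:totalprice}. The flow time of the schedule is at least $\sum_ic_in_iD_i-\ell Z^{-r}/r$. Let $Z\to\infty$.\hfill$\square$

\section{Proof of Lemma \ref{lem:mixed}}\label{app:mixed}
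The left side is concave in $x$, so it suffices to treat $x=1$ and $x=0$. For $x=1$, use $G(\mu,1)\ge\eta(\mu)$ and \eqref{eq:balance}.

For $x=0$, we have $G(\mu,0)=\mu$. Put $X=\int_E\eta(h)$. By \eqref{eq:balance}, we need to show that
\begin{equation}\label{eq:goal}
\phi^{-p}X\ge\int_Eh .
\end{equation}
If $\phi\le\ell/\gamma$, then $\phi^{-p}\eta(h)\ge h^{1-p}\ge h$ pointwise, and \eqref{eq:goal} follows.

Suppose that $\phi>\ell/\gamma$. The quantity $q^r=(1+1/r)^r$ increases with $r$, so $\alpha\ge3/2$ gives $q^r\ge\sqrt3>1+1/\alpha$. Thus $1/\gamma=\alpha q^r>\alpha+1$. As $\eta\le1$ on $[0,1]$, \eqref{eq:balance} yields
\[
X\ge(1-\ell)-(1-\phi)>\ell\,(1/\gamma-1)>\alpha\ell .
\]
Inequality \eqref{eq:young} with $b=\xi=1$ gives $\eta(h)-h\le\ell$. Using \eqref{eq:balance} once more,
\[
\int_Eh-X=\int_{[0,1]\setminus E}\big(\eta(h)-h\big)\le(1-\phi)\ell\le p(1-\phi)X\le(\phi^{-p}-1)X .
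\]
This is \eqref{eq:goal}.\hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Theorems~\ref{thm:aware}--\ref{thm:upper} give $\rb(\alpha)=R(\alpha)$ and, for $\alpha\ge3/2$, $1+\gamma\le\ra(\alpha)\le1+\hat\gamma$.

Put $s=\gamma/(\alpha+1)$ and $x=\gamma(1+s)$. Since $2s\le\gamma$, we have $(1+s)^2\le1+x$, that is, $x^2/(1+x)\le\gamma^2$. By Bernoulli's inequality,
\[
\frac{x}{1+x}\left(1+\frac x{\alpha+1}\right)^\alpha\ge x-\frac{x^2}{(1+x)(\alpha+1)}\ge\gamma .
\]
The left side increases with $x$, so $\hat\gamma\le x=\gamma+\gamma^2/(\alpha+1)$.

Now let $\alpha\ge2$. Then $\alpha\gamma=q^{-r}\le1/2$, and $\alpha\gamma=(1-p)^r\ge1-rp=1/\alpha$. In particular $\gamma\le1/4$, so $\gamma^2/((\alpha+1)(1+\gamma))\le1/60$.

By \eqref{eq:R},
\[
1-\frac1{R(\alpha)}=1-A+L(A)=\int_0^1\min\{1,L'\}\le L(1)=\gamma .
\]
On $[0,1]$, the first two terms of $L'$ in \eqref{eq:Lder} sum to less than $2\alpha\gamma\le1$. Their integral is $\gamma(1-1/S_2)=\gamma/(1+t)$, where $t=1/(\alpha^2+\alpha)$. Hence $1-1/R(\alpha)\ge\gamma/(1+t)$, and
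\begin{equation}\label{eq:sandwich}
\frac{\gamma}{1+t-\gamma}\le R(\alpha)-1\le\frac{\gamma}{1-\gamma}.
\end{equation}
From $\gamma\ge\alpha^{-2}$ we get $t\le\gamma-s$. Therefore $R(\alpha)-1\ge\gamma/(1-s)>\gamma(1+s)$, which is the strict inequality claimed.

Finally, $\gamma\sim1/(e\alpha)$ as $\alpha\to\infty$. By \eqref{eq:sandwich}, $\rb(\alpha)=1+\gamma+\gamma^2+O(\alpha^{-3})$, whereas $\ra(\alpha)=1+\gamma+O(\alpha^{-3})$.\hfill$\square$

\end{document}
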